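# On the Privacy Cost of Finding a Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic gradient method that takes $T$ steps on $N$ records is $(0,T/N)$-differentially private, because it is unlikely to read any given record. We prove that in high dimension no algorithm for non-convex empirical risk minimization is substantially more private at the same accuracy. Up to logarithms, the smallest gradient norm attainable under $(0,\delta)$-privacy is $(\delta N)^{-1/4}$ for a smooth empirical loss, and perturbed gradient descent attains it. The rate becomes $(\delta N)^{-2/7}$ if the Hessian is Lipschitz, and $(\delta N)^{-1/3}$ if every record's loss is smooth. The lower bounds hold for all algorithms, with unlimited computation and full access to the database. They follow from a memorization theorem: a fixed decoder extracts, from the stationary point that an algorithm returns, about as many training records as the best one-pass method would have read.

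## I. Introduction

A trained model can reveal who was in its training set. Differential privacy limits this risk, and its $(0,\delta)$ form bounds the advantage of any test for the presence of one record. The same condition, under the name of total variation stability, governs how often a model must change when records are deleted [2]. In this work, we determine its cost for non-convex empirical risk minimization (ERM) in high dimension.

Tholeti and Kalyani [1] observed that the perturbation used to escape saddle points also provides privacy. For $T$ steps of perturbed gradient descent (PrGD) in dimension $d$, with gradient distance $\Delta x<2$, they obtained
$$\delta=\frac TN\, I_{(\Delta x/2)^2}\Big(\frac12,\frac{d+1}2\Big),$$
where $I$ is the regularized incomplete beta function. The second factor tends to $1$ as $d$ grows, so each step spends the privacy of one record. Reaching gradient norm $\alpha$ then spends about $\alpha^{-4}$ records. Could an algorithm spend fewer, by reusing records, hiding its iterates or searching globally?

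Earlier results do not decide this. Oracle lower bounds [3], including those that permit sample reuse [4], count gradient evaluations, and an evaluation need not leave a trace in the output. The private lower bound of Arora et al. [5] comes from a convex instance. It concerns $\delta\ll1/N$, where the known upper bounds [5], [6] grow with $d$. A lower bound on sample size would not suffice either, since a private algorithm may read all $N\gg\alpha^{-4}$ records. The closest work is on convex losses. Ullah et al. [2] studied total variation stable ERM, and Attias et al. [7] showed that excess risk $\alpha$ can force a learner to memorize order $\alpha^{-2}$ records.

We show that the cost found in [1] belongs to the problem itself. Under three standard smoothness assumptions, gradient norm $\alpha$ costs the privacy of $\alpha^{-4}$, $\alpha^{-7/2}$ and $\alpha^{-3}$ records, respectively, up to logarithms.

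Our hard loss has many stages. Each stage exposes about $\alpha^{-2}$ records, and exposed records are useless afterwards. The correlation test behind this comes from fingerprinting [8], [9], and the removal of exposed records comes from interactive fingerprinting [10], [11]. In those works an outside attacker keeps secrets and interacts with the algorithm. Here the attack must be built into one smooth loss that the algorithm sees in full, with no other stationary point that is easy to find. That construction is our main technical contribution.

## II. Definitions and background

**Definition 1 (Neighbouring databases).** Two databases of $N$ records are neighbours if they differ in one record.

**Definition 2 (Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for all neighbours $S,S'$ and all events $E$.

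We write $|\cdot|$ for the Euclidean norm and for the operator norm of a multilinear map. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $X\lesssim Y$ for $X\le(\log N)^CY$, and assume that $N$ exceeds a large constant.

Fix a smooth nonincreasing function $\gamma$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\pi_a(u)=\gamma(|u|^2/a^2)\,u$. This map is the identity for $|u|\le a$, and $|\pi_a(u)|^2\le2a^2$ everywhere. For fixed $a$, its derivatives have dimension-free bounds.

## III. Problem setting

A loss assigns to each record $z$ a differentiable function $\ell(\cdot\,;z)$ on $\mathbb R^d$ with $|\nabla\ell|\le1$. For a database $S=(z_1,\dots,z_N)$, let
$$L_S(w)=\frac1N\sum_{i=1}^N\ell(w;z_i).$$
Call $S$ *$p$-admissible* if $L_S(0)-\inf L_S\le1$ and the corresponding assumption holds:

1. $p=4$: the gradient of $L_S$ is $1$-Lipschitz.
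2. $p=7/2$: the gradient and Hessian of $L_S$ are $1$-Lipschitz.
3. $p=3$: the gradient and Hessian of each $\ell(\cdot\,;z_i)$ are $1$-Lipschitz.

The best private accuracy is
$$\alpha_p(N,\delta,d)=\sup_\ell\ \inf_{\mathcal A}\ \sup_{S\ p\text{-admissible}}\mathbb E\,|\nabla L_S(\mathcal A(S))|.$$
The infimum is over all $(0,\delta)$-private algorithms, which may be tailored to $\ell$. Only the returned point has to be private.

## IV. Algorithm and guarantees

We use PrGD as in [1], returning a random iterate.

> **Algorithm 1 (PrGD).** Set $w_1=0$. For $t=1,\dots,T$, draw a record $z$ uniformly from $S$ and a vector $n_t$ uniformly from the unit ball, and set $w_{t+1}=w_t-\eta(\nabla\ell(w_t;z)+n_t)$. Return one of $w_1,\dots,w_T$ uniformly at random.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p\in\{4,7/2,3\}$ and $n=\lfloor\delta N\rfloor$. If $n\ge C$, $\delta\le(\log N)^{-C}$ and $d\ge n^C$, then*
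$$\frac{n^{-1/p}}{(\log n)^C}\le\alpha_p(N,\delta,d)\le C\,n^{-1/p}.$$
*For $p=4$, Algorithm 1 with $T=n$ and $\eta=T^{-1/2}$ attains the upper bound.*

### A. Limits on privacy guarantees

The lower bound rests on the following theorem, stated before rescaling. The coordinates of $\mathbb R^d$ will be divided into blocks, and $|v|_*\le|v|$ denotes the largest norm of a block of $v$.

**Theorem 2.** *Let $1\le M\le k\le N$ be integers, with $M$ a power of two, and let $P=N^8$. There exist $H=(\log N)^C$, a dimension $d\le N^C$, and*

- *a smooth loss $f(w;z)$, whose records each carry a name in $[P]$,*
- *a family of record distributions $\mathcal P$, under each of which the name is uniform,*
- *a map $\mathrm{List}$ from $\mathbb R^d$ to subsets of $[P]$ of size at most $200N^5$,*

*with the following properties. Write $F=\mathbb E_{z\sim\mathcal P}f(\cdot\,;z)$. For $S\sim\mathcal P^N$, write $F_S$ for the average of $f$ over $S$ and $J$ for the set of names in $S$.*

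*(a) For every record, $|\nabla^if|\le H\sqrt k$ for $i=1,2,3$.*

*(b) $F(0)-\inf F\le HM$ and $|\nabla^2F|,|\nabla^3F|\le H$. The same holds for $F_S$ if $|J|=N$.*

*(c) $f=f_0+f_1$, where $|\nabla f_0|_*\le H$. The average of $\nabla f_1$ over $\mathcal P$, or over $S$ if $|J|=N$, has norm at most $H\sqrt{k/N}$ everywhere.*

*(d) For every algorithm there is a $\mathcal P$ in the family for which its output $w$ satisfies*
$$\Pr\Big(|\nabla F(w)|_*\le\tfrac1{10}\ \text{ and }\ |\mathrm{List}(w)\cap J|<\tfrac{kM}{512}\Big)\le\frac CN .$$

*Proof.* There are seven steps. Steps 1 and 2 define constraints that cannot be met without naming many records. Steps 3 to 5 turn these constraints into a loss. Steps 6 and 7 verify its properties.

**Step 1: The records.**

Let $D=N^{34}$. For $v\in\{0,1\}^P$ and $j\in[P]$, draw independent hidden vectors $\mu_v,\xi_{v,j}\sim\mathcal N(0,I_D/D)$. For $\sigma\in\mathbb R^P$, put $\chi_v(\sigma)=\prod_j(\cos\sigma_j)^{1-v_j}(\sin\sigma_j)^{v_j}$, so that $\sum_v\chi_v^2=1$. Define
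$$\mu(\sigma)=\sum_v\chi_v\mu_v,\qquad \mu_j(\sigma)=\sum_{v:v_j=0}\chi_v\mu_v,\qquad \xi_j(\sigma)=\sum_{v:v_j=0}\chi_v\xi_{v,j},\tag{1}$$
and $y_j(\sigma)=\mu_j(\sigma)+\sqrt k\,\xi_j(\sigma)$. If $\sigma_j=0$, then $y_j(\sigma)$ is a noisy copy of $\mu(\sigma)$. If $\sigma_j=\pi/2$, then $\mu_j(\sigma)=\xi_j(\sigma)=0$, and we say that $j$ is *revoked*.

Given the hidden vectors, a record consists of:

- a uniform name $j$;
- the *shares* $\mu_v+\sqrt k\,\xi_{v,j}$ for all $v$ with $v_j=0$;
- a fresh $N^{16}\times D$ matrix $\Pi$ with independent uniform entries $\pm N^{-8}$, and the *sketches* $\Pi\xi_{v,i}$ for all $v$ and all $i\in[P]$.

Thus a record determines the function $y_j$ and all the functions $\Pi\xi_i$.

Call the hidden vectors *good* if, for all $\sigma$, $j$ and $u$,
$$\big||\mu(\sigma)|^2-1\big|\le\frac1P,\qquad|\mu_j(\sigma)|\le2,\qquad\sum_i\langle u,\xi_i(\sigma)\rangle^2\le2|u|^2.\tag{2}$$
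This has probability at least $1-1/N$. Indeed, for fixed $\sigma$, an inner product of two vectors in (1) is within $1/(2P)$ of its mean except with probability $2e^{-cD/P^2}$. Except with probability $e^{-P}$, all hidden vectors have norm at most $2$, and then the maps in (1) are $e^{CP}$-Lipschitz. Since $D/P^2\gg P^2$, a union bound over a net of $[0,2\pi]^P$ of size $e^{CP^2}$ gives accuracy $1/P$ for all $\sigma$. The expected Gram matrix of the $\xi_i(\sigma)$ is diagonal with entries at most $1$, so (2) follows.

Our family consists of the record distributions given by good hidden vectors. The record space consists of the records they can produce. Extend any algorithm to other inputs by returning $0$.

**Lemma 1.** *Suppose that $M$ pairs $(u_t,\sigma_t)$ with $|u_t|\le3$ are computed from $S$. With probability at least $1-C/N$ over the hidden vectors, $S$ and the computation,*
$$\Big|\Big\langle u_t,\ \mu(\sigma_t)-k^{-1/2}\sum_{j\in J}\xi_j(\sigma_t)\Big\rangle\Big|\le\frac CN\quad\text{for all }t.\tag{3}$$

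*Proof.* Condition on the names and the matrices $\Pi$. Let $E$ be the span of the rows of these matrices, so $\dim E\le N^{17}$. Put
$$\zeta_v=\mu_v-k^{-1/2}\sum_{j\in J:\,v_j=0}\xi_{v,j}.$$
Each $\zeta_v$ is uncorrelated with every share in $S$, and the sketches depend only on projections onto $E$. All these vectors are jointly Gaussian. Hence the projections of the $\zeta_v$ onto $E^\perp$ are independent of $S$.

The vector in (3) is $\zeta(\sigma)=\sum_v\chi_v\zeta_v$, whose covariance for fixed $\sigma$ is at most $(N+1)I/D$. Given $S$ and the pairs, its $E^\perp$ part contributes a centered Gaussian of variance at most $9(N+1)/D$. Chebyshev's inequality handles all $t$. For the $E$ part, a chi-square tail bound and the net above give squared norm at most $CN(N^{17}+P^2)/D\le N^{-2}$ for all $\sigma$, except with probability $1/N$. ∎

**Step 2: Constraints that force memorization.**

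We introduce two kinds of variables.

- For each stage $t\in[M]$ there is a *probe* $c_t\in\mathbb R^D$, of weight $1$.
- For each dyadic interval $I\subseteq[M]$ there is a *table* $b_I=(b_{I,t})_{t\in I}$ with $b_{I,t}\in\mathbb R^P$, of weight $|I|$.

The total weight is $M(2+\log_2M)$. Write $\bar c_t=\pi_2(c_t)$ and $\bar b_{I,t}=\pi_5(b_{I,t})$. Let $\mathcal I(t)$ be the partition of $\{1,\dots,t-1\}$ into maximal dyadic intervals, and define $\sigma_t\in\mathbb R^P$ by
$$\sigma_{t,j}=\frac\pi2\Big[1-\gamma\Big(N^5\sum_{I\in\mathcal I(t)}\sum_{t'\in I}\bar b_{I,t',j}^{\,2}\Big)\Big].\tag{4}$$
For every assignment, at most $50N^6$ coordinates of $\sigma_t$ are nonzero. An entry in the sum with $|\bar b_{I,t',j}|\ge N^{-2}/2$ revokes $j$.

Each table has a *target*. The target of $b_{\{t\}}$ is
$$g_t=\big(\langle\bar c_t,\xi_j(\sigma_t)\rangle\big)_{j\in[P]},$$
and $|g_t|\le4$ by (2). The target of a larger table is the concatenation of the columns $\bar b_{I',t}$ of its two halves $I'$.

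The *inputs* of $c_t$ are the tables indexed by $\mathcal I(t)$. The inputs of $b_{\{t\}}$ are these tables and $c_t$. The inputs of a larger table are its two halves. This relation is acyclic, and each variable has $O(\log N)$ inputs. An interval $I$ belongs to $\mathcal I(t)$ only when $t$ lies in its sibling. Therefore:

$(*)$ *The variables that use a given input of weight $\omega$ have total weight at most $4\omega$.*

Call a probe *correct* if $\langle\bar c_t,\mu(\sigma_t)\rangle>1/3$. Call a table *correct* if it is within $2N^{-3}$ of its target. The *list* of an assignment is
$$\{j:\ |\bar b_{\{t\},t,j}|\ge N^{-2}/2\text{ for some }t\}.$$
It has at most $200N^5$ elements.

**Lemma 2.** *Assume (2), and (3) with $u_t=\bar c_t$. If the incorrect variables have total weight at most $M/2$, then the list contains at least $kM/512$ names from $J$.*

*Proof.* Call $t$ *sound* if $c_t$ and all $b_I$ with $I\ni t$ are correct. At least $M/2$ stages are sound. For such a stage, put $J_t=\{j\in J:|g_{t,j}|\ge N^{-2}\}$. By (3) and Cauchy–Schwarz,
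$$\frac13-\frac CN\le k^{-1/2}\sum_{j\in J}g_{t,j}\le k^{-1/2}\Big(4\sqrt{|J_t|}+\frac1N\Big).$$
Hence $|J_t|\ge k/256$.

Induction up the dyadic tree shows that, for every $I\ni t$, we have $\bar b_{I,t}=b_{I,t}$ and
$$|b_{I,t}-g_t|\le2(1+\log_2M)N^{-3}\le N^{-2}/2.$$
So every $j\in J_t$ is on the list and is revoked at every stage $t'>t$. This gives $g_{t',j}=0$. The sets $J_t$ of the sound stages are therefore disjoint. ∎

**Step 3: Storing a precise value in a bounded vector.**

The constraints involve very fine thresholds. To test them with a smooth function, we magnify each variable and then fold it into a unit sphere.

**Lemma 3.** *For $\nu,\rho\ge1$ there are $\nu'\le C\nu^8\log(2\rho)$ and smooth maps*

- *$\psi$ from $\mathbb R^\nu$ to the unit sphere of $\mathbb R^{\nu'}$,*
- *$q_1,q_2,q_3:\mathbb R^{\nu'}\to[0,1]$, with $q_{a+1}=1$ on the support of $q_a$,*
- *$R$ from a neighbourhood of the support of $q_3$ to $\{u:|u|\le3\rho\}$,*

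*such that $R(\psi(u))=u$ and $q_1(\psi(u))=1$ for $|u|\le\rho$. Their derivatives of orders $1$ to $3$ are bounded by an absolute constant.*

*Proof.* We use random Fourier features [12]. Take $K=\lceil C\nu^8\log(2\rho)\rceil$ standard Gaussian vectors $\theta_l$, and set
$$\psi(u)=K^{-1/2}\big(\cos\langle\theta_l,u\rangle,\ \sin\langle\theta_l,u\rangle\big)_{l\le K}.$$
The empirical moment tensors of orders $2$ and $8$ have mean squared Frobenius error at most $C\nu^8/K$. So, with probability at least $3/4$, we have $|\nabla\psi(u)e|^2\ge|e|^2/2$ and $|\nabla^i\psi|\le C$ for $i\le4$, at all $u$.

Taylor's theorem then gives $|\psi(u)-\psi(u')|\ge|u-u'|/2$ when $|u-u'|$ is below a small constant. Moreover, $\langle\psi(u),\psi(u')\rangle$ is a $C$-Lipschitz function of $u-u'$ with mean $e^{-|u-u'|^2/2}$. By Hoeffding's inequality on a net of constant mesh, we can fix $\psi$ so that also
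$$|\psi(u)-\psi(u')|\ge c\min\{1,|u-u'|\}\qquad(|u|,|u'|\le5\rho).$$

Let $r$ be a small constant. Consider the open tube of points $x$ at distance less than $5r$ from some $\psi(u_0)$ with $|u_0|\le4\rho$. Every minimizer of $|x-\psi(u)|^2$ over $|u|\le5\rho$ lies within $10r/c$ of $u_0$. On that ball the Hessian in $u$ is at least $(1-Cr)I\succeq I/2$. The minimizer $R(x)$ is thus unique and interior, and the implicit function theorem bounds its first three derivatives.

Finally, set
$$q_a(x)=\gamma\Big(\frac{|x-\psi(R(x))|^2}{2^ar^2}\Big)\,\gamma\Big(\frac{|R(x)|^2}{2^{a-1}\rho^2}\Big).$$
These functions have compact support inside the tube, and we extend them by zero. On the support of $q_3$ we have $|R|\le\sqrt8\rho<3\rho$. ∎

**Step 4: Magnifying one variable at a time.**

A record cannot compute $g_t$, but it can compute the sketch estimate [13]
$$\hat g_t=\big(\langle\Pi\bar c_t,\Pi\xi_i(\sigma_t)\rangle\big)_{i\in[P]}.$$
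Each coordinate is unbiased and has variance at most $2|\bar c_t|^2|\xi_i|^2N^{-16}$. For larger tables, let $\hat g=g$ be the target itself. By (2) and the sparsity of $\sigma_t$, for every fixed assignment and every $|u|\le3$,
$$\mathbb E_z|\hat g-g|\le CN^{-4},\qquad\mathbb E_z|\langle u,y_j(\sigma_t)-\mu(\sigma_t)\rangle|\le C\frac{N^6}P+C\sqrt{\frac kP}\le\frac CN.\tag{5}$$

Differentiating a map in (1) with respect to one angle shifts that angle by $\pi/2$. So (2) also bounds all partial derivatives. Consequently there is a fixed $\Lambda=N^C$ that bounds the derivatives up to order $3$ of $\hat g$, $\mu_j(\sigma_t)$ and $\sqrt k\,\xi_j(\sigma_t)$ as functions of the variables. Let $m_*=\lceil\log_2(N^7\Lambda)\rceil$.

Give each variable *registers* $x_1,\dots,x_{m_*}$. At level $m$ we use Lemma 3 with $\rho=12^m$, and suppress the level in $\psi,R,q_a$. Register $x_m$ represents the value $R(x_m)/s_m$, where
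$$s_m=2^m/N\ \text{ for a table},\qquad s_m=2^{m-1}\ \text{ for a probe}.$$
Two conventions start the process. A table has a fictitious level $0$ with $R=0$ and $q_a=1$. The first register of a probe lies in $\mathbb R^D$, with $R=\pi_2$ and $q_a=1$.

Inputs are always read from their last registers. Let $Q_a$ be the product of $q_a$ over those registers. Since $s_{m_*}\ge N^6\Lambda$:

$(**)$ *As functions of the input registers, $\hat g$, $\mu_j(\sigma_t)$ and $\sqrt k\,\xi_j(\sigma_t)$ have derivatives of orders $1$ to $3$ bounded by $CN^{-6}$.*

We now define a cost $e_m$ and a correction $\kappa_m$. For a table, let $m_1$ be the first level with $s_{m_1}\ge N^3$, and set
$$e_m(u)=1-\gamma\big(\min\{s_m,s_{m_1}\}^2\,|u/s_m-\hat g|^2\big),\qquad
\kappa_m(u)=\begin{cases}\pi_2(s_{m-1}\hat g-u),&m\le m_1,\\0,&m>m_1.\end{cases}$$
For a probe, write $\bar c=\pi_2(u/s_m)$ and $y=y_j(\sigma_t)$, and set $\kappa_m=0$ and
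$$e_m(u)=\frac{|\bar c|^2-2\langle\bar c,y\rangle+1}{20}\quad(m<m_*),\qquad e_{m_*}(u)=\frac{\gamma(3\langle\bar c,y\rangle)}{200}.$$
For a large absolute constant $\lambda$, define $\Phi_0=0$ and
$$\begin{aligned}
W_m&=1-q_1(x_m)+q_1(x_m)\,Q_2\,e_m(R(x_m)),\\
G_m&=q_2(x_{m-1})\,\psi\big(2u+2Q_3\kappa_m(u)\big),\qquad u=R(x_{m-1}),\\
\Phi_m&=W_m+\lambda\,|\pi_2(x_m)-G_m|^2 .
\end{aligned}$$
For a probe, we instead take $\Phi_1=W_1$. A product with a cutoff is zero outside the support of that cutoff, so all these functions are globally smooth.

Let $\bar\Phi_m=\mathbb E_z\Phi_m$. A superscript $\circ$ denotes the ideal version, with $\hat g$ replaced by $g$ and $y$ by $\mu(\sigma_t)$. Since $s_{m_1}\le2N^3$, (5) gives
$$|\bar\Phi_m-\Phi_m^\circ|\le C/N\quad\text{everywhere.}\tag{6}$$
The ideal quadratic cost of a probe is $(|\bar c-\mu|^2+1-|\mu|^2)/20$. Hence all ideal costs lie in $[-1/P,1]$, and $|\bar\Phi_m|\le C$.

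**Lemma 4.** *Fix all other registers arbitrarily. Then $\bar\Phi_m$ is convex in $x_m$ on $|x_m|\le2$, and*
$$\min_{|x_m|\le1}\bar\Phi_m\le\bar\Phi_{m-1}+C/N .$$

*Proof.* At the first level of a probe, $\bar\Phi_1$ is a convex quadratic on this ball, and $x_1=\mu/|\mu|$ has ideal cost $O(1/P)$.

At any other level, the Hessian of $\mathbb E_zW_m$ in $x_m$ is bounded by an absolute constant. For a probe, this uses $|\mathbb E_zy|\le3$ when $m<m_*$, and $|y|/s_{m_*}\le1$ when $m=m_*$. A large $\lambda$ therefore gives convexity.

By (6), it suffices to prove the inequality for the ideal versions. Take $x_m=G_m^\circ$, so that $\Phi_m^\circ=W_m^\circ\le1$. We have $\Phi^\circ_{m-1}\ge W^\circ_{m-1}$. This includes level $0$ of a table, where $|g|\le N$ gives $W_0^\circ=0$.

If $q_1(x_{m-1})=0$, then $W^\circ_{m-1}=1$ and we are done. Otherwise $q_2(x_{m-1})=1$, so $x_m=\psi(u')$ with
$$u'=2u+2Q_3\kappa^\circ_m(u),\qquad|u'|\le6\cdot12^{m-1}+6\le12^m.$$
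Thus $W_m^\circ=Q_2e_m^\circ(u')$, whereas $W_{m-1}^\circ\ge Q_2e_{m-1}^\circ(u)$. We may assume $Q_2>0$, and then $Q_3=1$. It remains to check that $e_m^\circ(u')\le e_{m-1}^\circ(u)+C/P$.

- For a table with $m\le m_1$, either $e^\circ_{m-1}(u)=1$, or $|u-s_{m-1}g|<\sqrt2$. In the second case $u'=s_mg$ and $e_m^\circ(u')=0$.
- At the last level of a probe, $\bar c$ is unchanged. The new cost is at most $1/200$, and it vanishes unless $\langle\bar c,\mu\rangle<2/3$. In that case the old cost is at least $1/180-C/P$.
- In all other cases, $u'=2u$ and the two costs are equal. ∎

**Step 5: The loss.**

Number the variables so that inputs come first. Variable $i$ has weight $\omega_i$, registers $x_{i,m}$ and potentials $\Phi_{i,m}$. The blocks of $w$ are a scalar *clock* $\tau$ and the vectors $\omega_ix_{i,m}$.

Choose a smooth nondecreasing ramp $\varphi$ with bounded derivatives. It equals $0$ near $(-\infty,0]$, equals $1$ near $[L_0,\infty)$ for some $L_0=O(\log N)$, and satisfies
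$$\varphi'\le\varphi+1/N.\tag{7}$$
For example, take $\varphi(a)=(1-\gamma(a))\,h(e^a/(CN))$. Here $h$ is smooth and concave, with $h(x)=x$ near $0$ and $h(x)=1$ for $x\ge2$. Then (7) follows from $xh'(x)\le h(x)$.

Let $\Psi$ be smooth and convex, with $\Psi=0$ on $[0,1]$ and $\Psi'=1$ on $[2,\infty)$. Put
$$\Gamma=H_1\sum_{i,m}\omega_i\Psi(|x_{i,m}|),$$
where $H_1\lesssim1$ is chosen in Step 6.

Starting from $\tau=0$, assign to the pairs $(i,m)$, in lexicographic order, consecutive intervals of lengths $\omega_iL_0$. On the interval of $(i,m)$, with left endpoint $\tau_{i,m}$, set
$$f=-\tau+\Gamma+A\sum_{l<i}\omega_l\Phi_{l,m_*}+A\omega_i\big[(1-\varphi)\Phi_{i,m-1}+\varphi\,\Phi_{i,m}\big],\tag{8}$$
where $\varphi$ is evaluated at $(\tau-\tau_{i,m})/\omega_i$. These intervals fill $[0,\tau_1]$ for some $\tau_1\lesssim M$. We take $Y=\tau_1+M$ and $A=10^4Y/M\lesssim1$.

On the final interval $[\tau_1,Y]$, put $V=A\sum_l\omega_l\Phi_{l,m_*}$ and
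$$f=-\tau+\Gamma+Y+\gamma\big(3(\tau-\tau_1)/M\big)\,(V-Y).\tag{9}$$
Near $\tau=0$ the loss equals $-\tau+\Gamma$, and near $\tau=Y$ it equals $Y-\tau+\Gamma$. It therefore extends to a smooth function of period $Y$ in $\tau$. It depends on the hidden vectors only through the record.

Since $F$ is periodic, it must rise somewhere as the clock advances. Step 7 shows that on $[0,\tau_1]$ it can do so only where some register has a large gradient.

**Step 6: Proof of (a), (b) and (c).**

Formula (8) contains at most two quadratic probe costs, and (9) contains none. Let $f_1$ be the part of these terms that is linear in $\sqrt k\,\xi_j(\sigma_t)$, and let $f_0=f-f_1$. By (2) and $(**)$, $f_1$ and its first three derivatives are $\lesssim\sqrt k$. By (2), the average of $\sqrt k\,\xi_j(\sigma)$ over $N$ or more distinct names has norm at most $\sqrt{2k/N}$. The corresponding averages of $f_1$ and its derivatives are thus $\lesssim\sqrt{k/N}$.

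On an interval of type (8), $f_0+\tau-\Gamma$ has the form $\sum_l\omega_lU_l$. Each $U_l$ depends only on the registers of variable $l$, the last registers of its inputs and, for $l=i$, on $\tau/\omega_i$. In these normalized coordinates, $U_l$ and its first three derivatives are $\lesssim1$. This follows from Lemma 3, $(**)$ and the fact that each $Q_a$ has $O(\log N)$ factors.

For a direction $v\in\mathbb R^d$, let $|v|_l$ be the norm of the change it induces in the normalized coordinates of $U_l$. By $(*)$,
$$|v|_l\le|v|,\qquad\sum_l\omega_l|v|_l^2\le5|v|^2.$$
Cauchy–Schwarz now shows that the second and third derivatives of $\sum_l\omega_lU_l$ are $\lesssim1$. Again by $(*)$, each block of its gradient is $\lesssim1$.

The same bounds hold for $V$. They persist in (9), because $|V-Y|\lesssim M$, $|\nabla V|\lesssim\sqrt M$, and the $a$-th derivative of the factor $\gamma$ is $O(M^{-a})$.

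Choose $H_1\lesssim1$ to exceed by $1$ the resulting bound on $|\nabla(F-\Gamma)|_*$. The function $\Gamma$ is a sum over blocks, so its gradient blocks and its second and third derivatives are $O(H_1)$. There are $\lesssim M\le k$ blocks, so $|\nabla f_0|\lesssim\sqrt k$. Finally, $f(0;z)=0$ and $-f_0\lesssim M$. This proves (a), (b) and (c).

**Step 7: Proof of (d).**

Suppose that the hidden vectors are good and $|\nabla F(w)|_*\le1/10$. By the choice of $H_1$, every register has norm at most $2$. Reduce $\tau$ modulo $Y$.

Assume first that $\tau$ lies in the interval of $(i,m)$, and put $\Delta=A(\bar\Phi_{i,m}-\bar\Phi_{i,m-1})\le CA$. The block of $\nabla F$ belonging to $x=x_{i,m}$ is the gradient in $x$ of
$$A\varphi\,\bar\Phi_{i,m}+H_1\Psi(|x|).$$
This function is convex on $|x|\le2$. Compare $x$ with the minimizer in Lemma 4, which is within distance $3$ and has $\Psi=0$. Convexity gives $\varphi\Delta\le3/10+CA/N$. By (7),
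$$\partial_\tau F=-1+\varphi'\Delta\le-1+\frac3{10}+\frac{CA}N<-\frac12,$$
a contradiction.

Hence $\tau\in[\tau_1,Y]$. If $\mathbb E_zV\ge Y$, then (9) gives $\partial_\tau F\le-1$. So $\mathbb E_zV<Y$, and (6) yields
$$\sum_l\omega_l\Phi^\circ_{l,m_*}\le M/5000,\tag{10}$$
where every term is nonnegative.

Decode $w$ as follows. If $q_1(x_{l,m_*})>0$, give variable $l$ the value $R(x_{l,m_*})/s_{m_*}$. Otherwise call it *corrupt* and give it the value $0$. Let $\mathrm{List}(w)$ be the list of this assignment. It depends only on $w$.

A corrupt variable has $\Phi^\circ_{l,m_*}\ge1$. An incorrect variable that is not corrupt and has no corrupt input has $Q_2=1$, and hence $\Phi^\circ_{l,m_*}\ge1/200$. By (10) and $(*)$, the incorrect variables have total weight at most $(200+4)M/5000<M/2$.

The decoded pairs $(\bar c_t,\sigma_t)$ are computed from $S$. Lemmas 1 and 2 therefore bound the probability in (d) by $C/N$ on average over good hidden vectors. Some good choice attains this bound. ∎

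**Proof of the lower bound in Theorem 1.** First suppose that $N\le n^2$. Take $k=\lceil(2^{13}n)^{2/p}\rceil$, and let $M$ be the largest power of two not exceeding $k^{p/2-1}$. Then $k\le CN^{2/3}$ and $kM/512\ge8n$. Apply Theorem 2, add unused coordinates if needed, and rescale:
$$\ell(w;z)=\beta B\,f(w/B;z),\qquad\beta=\frac1{H\sqrt k},\qquad B=\frac{\sqrt k}M.\tag{11}$$
By (a), $|\nabla\ell|\le1$. If the names in $S$ are distinct, (b) gives
$$L_S(0)-\inf L_S\le1,\qquad|\nabla^2L_S|\le M/k,\qquad|\nabla^3L_S|\le M^2/k^{3/2}.$$
For $p=3$ we have $B\ge1$, so (a) also bounds the second and third derivatives of each record's loss by $1$. In all three cases $S$ is $p$-admissible. The names are distinct except with probability $N^{-6}$.

Suppose that a $(0,\delta)$-private algorithm has error at most $\beta/100$ on admissible databases. Let $w$ be its output divided by $B$, and take $\mathcal P$ from (d). Let $w^{(i)}$ be the corresponding output when $z_i$ is replaced by an independent copy. Then $(w,z_i)$ is within total variation $\delta$ of $(w^{(i)},z_i)$, and $w^{(i)}$ is independent of $z_i$ and distributed as $w$. We use this fact twice.

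First, we run the usual argument that stability implies generalization [14]. Let $v(w)$ be a unit vector supported on one block, with $\langle v(w),\nabla F(w)\rangle=|\nabla F(w)|_*$. By (c), $|\langle v(w),\nabla f_0(w;z)\rangle|\le H$. Comparing the two pairs for each $i$, and bounding the averages of $\nabla f_1$ directly, gives
$$\mathbb E|\nabla F(w)|_*\le\frac1{100}+2H\delta+2H\sqrt{k/N}+CH\sqrt k\,N^{-6}\le\frac1{50}.$$
By Markov's inequality and (d),
$$\mathbb E|\mathrm{List}(w)\cap J|\ge(4/5-C/N)\,8n\ge4n.$$

Second, the name of $z_i$ lies in $\mathrm{List}(w^{(i)})$ with probability at most $200N^{-3}$. Hence
$$\mathbb E|\mathrm{List}(w)\cap J|\le N(\delta+200N^{-3})\le n+2.$$
This contradiction shows that $\alpha_p\ge\beta/100\ge n^{-1/p}/(\log n)^C$.

Now suppose that $N>n^2$, and add a record with zero loss to the record space. Given a database of size $n^2$, repeat each record $\lfloor N/n^2\rfloor$ times and fill up with zero records. This multiplies the empirical loss by a factor in $[1/2,1]$ and preserves admissibility. By the triangle inequality, a $(0,\delta)$-private algorithm on $N$ records becomes a $(0,2/n)$-private algorithm on $n^2$ records. The first case applies to it. ∎

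#### Impact on algorithms that are not private

Part (d) of Theorem 2 makes no privacy assumption. Call a distribution $p$-admissible if it satisfies the conditions of Section III with the population loss in place of $L_S$.

**Corollary 1 (Memorization).** *Let $p\in\{4,7/2,3\}$ and $N^{-1/2}\le\alpha\le(\log N)^{-C}$. There are a loss in dimension $N^C$ and a fixed membership test with the following property. Suppose that an algorithm, given $N$ samples from any $p$-admissible distribution, reaches population gradient norm $\alpha$ with probability at least $0.9$. Then, for some such distribution, the test applied to its output accepts at least $\alpha^{-p}/(\log N)^C$ training records with probability at least $0.8$. It accepts a fresh record with probability at most $200N^{-3}$.*

*Proof.* Take $k=\lfloor(10H\alpha)^{-2}\rfloor$, choose $M$ as above, and use (11). Then $\alpha\le\beta/10$. The test accepts a record if its name is in $\mathrm{List}(w)$, where $w$ is the output divided by $B$. Apply (b) and (d). ∎

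### B. Convergence guarantees

**Proof of the upper bound in Theorem 1.** Consider an algorithm that reads only $n$ records, drawn uniformly with replacement. Run it on two neighbouring databases with the same randomness. The runs agree unless the differing record is drawn, so the algorithm is $(0,n/N)$-private.

For $p=4$, the update direction of Algorithm 1 has conditional mean $\nabla L_S(w_t)$ and norm at most $2$. Smoothness gives
$$\mathbb EL_S(w_{t+1})\le\mathbb EL_S(w_t)-\eta\,\mathbb E|\nabla L_S(w_t)|^2+2\eta^2.$$
Summing over $t$, the mean squared gradient at the output is at most $1/(\eta T)+2\eta=3n^{-1/2}$.

For the other two cases we use known results, whose constants do not depend on $d$. Both assume an initial gap of at most $1$ and unbiased stochastic gradients of variance at most $1$.

- If the objective has $1$-Lipschitz gradient and Hessian, normalized SGD with gradient transport reaches expected gradient norm $O(n^{-2/7})$ from $n$ samples [15].
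- If each stochastic gradient is $1$-Lipschitz, SPIDER reaches expected gradient norm $O(n^{-1/3})$ from $n$ samples [16].

These give the bounds for $p=7/2$ and $p=3$. ∎

### C. Discussion

An approximate second-order stationary point has a small gradient. The lower bounds therefore apply to every method that escapes saddle points, whatever perturbation it uses. In the worst case in high dimension, no perturbation improves on subsampling alone by more than logarithmic factors.

The result also limits exact unlearning. Suppose that replacing a record must turn a model distributed as $\mathcal A(S)$ into one distributed as $\mathcal A(S')$, and that the model always changes with probability at most $\delta$. Then $\mathcal A$ is $(0,\delta)$-private, so Theorem 1 bounds its accuracy.

The hard loss is artificial, and its dimension is a large power of $\delta N$. It has a bounded initial gap, but it is not bounded above and we impose no strict saddle condition. Better rates may hold for more structured losses. We do not determine the rates in moderate dimension, nor the optimal $(\epsilon,\delta)$ rate for $\delta\ll1/N$ studied in [5], [6].

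## V. Conclusion

We determined, up to logarithms, the optimal accuracy of $(0,\delta)$-private non-convex ERM in high dimension under three smoothness assumptions. In each case, every algorithm must give up the privacy of about as many records as the best one-pass method reads. For smooth empirical losses, PrGD with the guarantee $\delta=T/N$ is optimal among all algorithms, up to logarithms.
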